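\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Compactors Are Space-Optimal among Continuous Comparison-Based Sketches for Additive-Error Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile sketches made only of compactors pay a squared logarithm in space where the Greenwald--Khanna summary pays a single one. Ivkin, Liberty, Lang, Karnin and Braverman tuned the compaction process and gained constant factors. We show that the square cannot be removed without giving up a basic property of standard compactors. Call a sketch \emph{local} if, once its coins are fixed, its estimate for the rank of $q$ depends only on which stream positions hold items smaller than $q$. For comparison-based sketches this is the same as being continuous in the items as long as none equals $q$.

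For additive error $\eps n$, with $\eps\ge1/n$ bounded away from $1/2$, we prove that deterministic local sketches need $\Omega(\frac1\eps\log^2\eps n)$ space. Randomized local sketches that fail on a given query with probability at most $\delta\le1/3$ need worst-case space $\Omega(\frac1\eps\min\{\log\eps n,\log\log\frac1\delta\}^2)$. Known compactor sketches match both bounds. The proof also shows that a deterministic one-pass program with monotone updates needs $\Theta(\log^2 n)$ bits to tell $1\%$ ones from $99\%$ ones.
\end{abstract}

\section{Introduction}

Many systems need the distribution of a data stream that is too long to store. The usual solution is a quantile sketch. It reads items $s_1,\dots,s_n$ from an ordered universe in one pass. Given a query $q$, it then estimates the rank of $q$, the number of items smaller than $q$, to within $\pm\eps n$. A randomized sketch may fail with probability $\delta$. In the \emph{single quantile} problem this bound applies to each fixed query. In the \emph{all quantiles} problem it applies to the event that any query fails.

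We consider two memory models. In the \emph{comparison model} the items are real numbers that can only be compared. The sketch keeps at most $S$ of them between updates, together with any amount of other information. In the \emph{word model} items and queries lie in $\{1,\dots,U\}$, where $U\ge16n^2$, and the sketch has $S$ words of $\log_2U$ bits to use as it likes. In both models $S$ is a worst-case bound, and the sketch has free access to $n$, the current time and its coins. We write $\log x$ for $\max\{1,\log_2x\}$, and put
\[
\Lambda(\delta)=\min\{\log \eps n,\ \log\log(1/\delta)\}.
\]

Comparison-based sketches have developed along two lines. The first sorts a buffer and keeps every other item. Munro and Paterson~\cite{MP} introduced this operation, now called compaction, and Manku, Rajagopalan and Lindsay (MRL)~\cite{MRL} used it to get a deterministic sketch of size $O(\frac1\eps\log^2\eps n)$. Randomized versions followed~\cite{ACH,WLYC}. Karnin, Lang and Liberty (KLL)~\cite[Theorem~4]{KLL} reached $O(\frac1\eps\log^2\log\frac1\delta)$ for a single quantile. Ivkin et al.~\cite{ILLKB} then improved the accuracy of compactors by constant factors, through shared memory, anti-correlated coins and error spreading, among other changes.

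The second line begins with Greenwald and Khanna (GK)~\cite{GK}, whose deterministic summary has size $O(\frac1\eps\log\eps n)$. Cormode and Vesel\'y~\cite{CV}, extending Hung and Ting~\cite{HT}, proved this optimal in the comparison model. KLL likewise removed the square from their bound by replacing their top compactors with a GK summary~\cite[Theorem~5]{KLL}. Ivkin et al.\ set that version aside as too complicated for practice. In the word model, Gupta, Singhal and Wu~\cite{GSW} achieved $O(\frac1\eps)$ words; see also the lower bound of Wang~\cite{Wang}.

This raises the question of whether better schedules and cleverer correlations, in the style of~\cite{ILLKB}, could remove the square. We prove that no data-independent choice can. Our lower bound applies to every \emph{local} sketch: one whose answer to $q$, for fixed coins, is determined by the comparisons of $q$ with $s_1,\dots,s_n$. This is a condition on the answers only. It assumes nothing about buffers, levels or weights. Table~\ref{tab} lists the results. We know of no earlier lower bounds for these problems in this class beyond those that hold for all sketches.

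\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Guarantee & General sketches~\cite{GK,KLL} & Local sketches (new lower bounds)\\
\midrule
Deterministic & $O(\frac1\eps\log\eps n)$ & $\Theta(\frac1\eps\log^2\eps n)$\\[2pt]
Single quantile & $O(\frac1\eps\Lambda(\delta))$ & $\Theta(\frac1\eps\Lambda(\delta)^2)$\\[2pt]
All quantiles & $O(\frac1\eps\Lambda(\eps\delta))$ & $\Theta(\frac1\eps\Lambda(\eps\delta)^2)$\\
\bottomrule
\end{tabular}
\caption{Space for error $\eps n$, where $1/n\le\eps\le\eps_0$ for a fixed $\eps_0<1/2$, and $\delta\le1/3$.}\label{tab}
\end{table}

The same argument gives tight bounds for monotone approximate counting, for continuous one-pass medians in the comparison model, and for local sketches with relative error, all in the deterministic setting.

\section{A common view of compactor-based solutions}\label{sec:view}

A compactor collects $k$ items of weight $w$, sorts them, and passes on those in even or in odd positions with weight $2w$. This changes any rank by at most $w$. In a stack of $\log(n/k)$ compactors each level therefore contributes error at most $n/k$, and $k=\Theta(\frac1\eps\log\eps n)$ gives the MRL bound. One logarithm counts the levels. The other arises because their errors can add up.

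For a query $q$ different from all items, define its \emph{pattern} $x(q)\in\{0,1\}^n$ by $x(q)_t=1$ if and only if $s_t<q$. The rank of $q$ is the \emph{weight} $|x(q)|$, the number of ones. A sketch is \emph{local} if for each setting of its coins there is a function $f:\{0,1\}^n\to\R$ such that its answer is $f(x(q))$, for every stream and every such $q$.

The bits of a sorted buffer are monotone functions of the bits that entered it. This is the zero-one principle for sorting networks~\cite{Knuth}. So a compactor sketch is local whenever the buffers it sorts and the positions it keeps depend only on the time and the coins. This covers the sketches of~\cite{MP,MRL,ACH,WLYC}, the KLL sketch without GK, and the lazy, anti-correlated and error-spreading variants of~\cite{ILLKB}. It does not cover the sweep compactor of~\cite{ILLKB}, which selects pairs by comparing them with a stored threshold. We make no claim about that variant.

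In the comparison model, locality is a stability property. The next lemma is a form of the classical description of continuous and monotone order-invariant functions~\cite{Marichal}. Proofs omitted from the main text are in Appendix~\ref{app}.

\begin{lemma}\label{lem:cont}
Fix the coins of a comparison-based sketch. It is local if and only if, for every $q$, its answer is a continuous function of $(s_1,\dots,s_n)\in(\R\setminus\{q\})^n$. It is also local if increasing an item never increases an answer.
\end{lemma}

We measure the space of a local sketch through $f$. Two strings $u,u'\in\{0,1\}^t$ are \emph{equivalent}, written $u\equiv u'$, if $f(uy)=f(u'y)$ for all $y\in\{0,1\}^{n-t}$. This is the Myhill--Nerode relation of $f$. A \emph{chain} is a sequence $u_0\le u_1\le\cdots$ of strings of one length, ordered coordinatewise. A \emph{change} is an index $i$ with $u_{i-1}\not\equiv u_i$. The \emph{alternation} $A(f)$ is the largest number of changes in a chain, over all lengths $t\le n$. Counting changes along chains goes back to Markov~\cite{Markov}.

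We also consider \emph{monotone programs} on bit streams. Such a program has a state in $\{0,1\}^S$, a fixed initial state, and an arbitrary output map. At each time it applies a monotone update map $\{0,1\}^S\times\{0,1\}\to\{0,1\}^S$, which may depend on the time. MRL run on bits is an example.

\begin{lemma}\label{lem:space}
A local sketch with answer function $f$ has $S\ge A(f)$ in the comparison model and $S\ge A(f)/3$ in the word model. A monotone program computing $f$ has $S\ge A(f)$.
\end{lemma}

\section{Our Contribution}

Fix $\eps_0\in(0,1/2)$. Hidden constants may depend on $\eps_0$, and on $\beta$ below.

\begin{theorem}\label{thm:det}
Let $1/n\le\eps\le\eps_0$. If $\bigl|f(x)-|x|\bigr|\le\eps n$ for all $x\in\{0,1\}^n$, then $A(f)=\Omega(\frac1\eps\log^2\eps n)$. Hence the optimal space for error $\eps n$ is $\Theta(\frac1\eps\log^2\eps n)$ for deterministic local sketches in either model, and for monotone programs.
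\end{theorem}

The square is needed even for a very weak guarantee.

\begin{theorem}\label{thm:weak}
Fix $\beta\in(0,1/2)$.
\begin{enumerate}
\item[(a)] A monotone program that distinguishes weight at most $\beta n$ from weight at least $(1-\beta)n$ has $\Omega(\log^2n)$ bits.
\item[(b)] Suppose that a deterministic one-pass comparison-based algorithm outputs a stream item, and that on distinct items this is always the $r$-th smallest for some $r\in[\beta n,(1-\beta)n]$. If the output is a continuous or a nondecreasing function of the stream, then the algorithm stores $\Omega(\log^2n)$ items.
\end{enumerate}
\end{theorem}

MRL matches both bounds. An ordinary binary counter solves (a) with $O(\log n)$ bits. Part (b) shows that no min/max variant of the remedian~\cite{RB} with $o(\log^2n)$ cells has a constant breakdown point.

\subsection{From bits to words}

For an integer $L$ put
\[
H=L^9,\qquad N=4^H,\qquad Q=\lfloor H/8\rfloor .
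\]
We work with words of length at most $N$ over the ordered alphabet $\{0,\dots,Q\}$. A \emph{right congruence} is an equivalence relation between words of equal length such that $u\equiv u'$ implies $uy\equiv u'y$. Let $A_t$ be the largest number of changes in a chain of words of length $t$, and let $\bar A=\frac1N\sum_{t=0}^{N-1}A_t$. All our lower bounds come from the following statement.

\begin{theorem}\label{thm:core}
For every $\gamma\in(0,1)$ there are $c>0$ and $L_0$ with the following property. If $L\ge L_0$ and a right congruence has $\bar A\le cH^2$, then there are words $x\equiv y$ of length $N$ with $\sum_t(y_t-x_t)\ge(1-\gamma)QN$.
\end{theorem}

We first apply it. Given $\gamma$, call $H$ \emph{admissible} if $H=L^9$ with $L\ge L_0$. Fix an admissible $H$ and an integer $g$ with $Ng\le n$. A \emph{band} is a pair of integers $a\ge0$, $b\ge1$ with $a+bQ\le g$. It encodes a letter $j$ as $a+bj$ ones followed by zeros, $g$ bits in all. Its \emph{members} are the encodings of the $(Q+1)^N$ words of length $N$, padded with zeros to length $n$. We say that $f$ \emph{separates} the band if it takes different values on any two members whose weights differ by at least $(1-\gamma)bQN$.

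\begin{lemma}\label{lem:band}
If $f$ separates $K$ bands whose intervals $(a,a+bQ)$ are disjoint, then $A(f)\ge cKH^2$.
\end{lemma}
\begin{proof}
In each band, call two words equivalent if their encodings are. This is a right congruence, and Theorem~\ref{thm:core} shows that it has $\bar A>cH^2$. So for some $t$ the values $A_t$ of the $K$ bands sum to at least $cKH^2$. Each encoding is monotone, and every encoding in a lower band lies below every encoding of the same length in a higher band. The $K$ chains therefore concatenate into one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Choose $\gamma$ with $(1-\gamma)^2>2\eps_0$, and let $K=\lfloor\eps_0/\eps\rfloor$. Suppose that $H$ is admissible and $8^H\le\gamma\eps n$. Then $KQN\le\gamma n$. Put $b=\lfloor n/(KQN)\rfloor$ and $g=KbQ$. We call the bands $(jbQ,b)$, $0\le j<K$, the \emph{standard bands}. They satisfy
\begin{equation}\label{eq:std}
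(1-\gamma)bQN\ \ge\ (1-\gamma)^2n/K\ >\ 2\eps n .
\end{equation}
Hence $f$ separates all of them. Once $\eps n$ exceeds a constant, the largest such $H$ is $\Omega(\log\eps n)$, and Lemma~\ref{lem:band} gives the bound.

For smaller $\eps n$ we need only $A(f)=\Omega(1/\eps)$. Let $w=\lfloor2\eps n\rfloor+1\le\min\{n,3\eps n\}$. A chain of patterns with weights $0,w,2w,\dots$ has $\lfloor n/w\rfloor\ge1/(6\eps)$ changes. The claims about space follow from Lemma~\ref{lem:space} and MRL.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
In (b), answer a query $q$ with $1$ if the output is below $q$, and with $0$ otherwise. These answers are local by Lemma~\ref{lem:cont}. So in both parts we have a function $f$ that distinguishes weights below $\beta n$ from weights above $(1-\beta)n$. Choose $\gamma$ with $(1-\gamma)^2>1-\beta$, the largest admissible $H$ with $8^H\le\gamma n$, $b=\lfloor n/(QN)\rfloor$ and $g=bQ$. Then $(1-\gamma)bQN>(1-\beta)n$, so $f$ separates the band $(0,b)$. Apply Lemmas~\ref{lem:band} and~\ref{lem:space}.
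\end{proof}

The rest of this section proves Theorem~\ref{thm:core}. Here is the idea. At a typical time the past splits into $\Theta(H)$ windows of geometrically decreasing length. One chain can raise all these windows through the alphabet, one window and one unit at a time, in $\Theta(QH)=\Theta(H^2)$ steps. If there are far fewer changes, most steps go unnoticed. So if we add $1$ to the left half of a typical dyadic interval, this should be forgotten by the time the interval ends. Doing so on $H$ levels raises a typical letter by about $H/2$, which is more than $Q$.

There are two obstacles. First, keeping only the unnoticed raises biases the input, and the congruence may be most sensitive on just those inputs. We handle this by making the input random at every scale and bounding the information that the raises carry about it. Second, inputs that start at nearby heights are raised by different amounts, so they need not lie on one chain. We handle this by hiding the accumulated raise in additional noise, at a bounded total cost in relative entropy.

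\subsection{Noise at every scale}

Let $\kappa>0$ be a constant, to be chosen from $\gamma$, and set
\[
m=L^8,\qquad B=4^L,\qquad \Delta=L^2,\qquad \sigma=L^4,\qquad \tau=\kappa L^5 .
\]
Then $H=Lm$ and $N=B^m$. We take $L$ large enough that $\tau\ge\sigma$. Terms written $o(1)$ tend to zero as $L\to\infty$ for fixed constants, uniformly in the congruence and in all other arguments.

Extend $\equiv$ to words with real letters by applying $\rho(z)=\min\{Q,\max\{0,\lfloor z\rfloor\}\}$ to each letter. Since $\rho$ is monotone, this is a right congruence with the same numbers $A_t$. A scalar added to a word is added to every letter, and $\one_v$ is the indicator vector of a set $v$ of positions.

A \emph{$k$-block} is a word with $B^k$ letters. For $k\ge1$ it consists of $B$ consecutive \emph{parts}, each a $(k-1)$-block. Its \emph{nodes} of depth $d\in\{0,\dots,L\}$ are the $2^d$ equal intervals into which it splits. A node $v$ of depth less than $L$ is \emph{inner}, and has a left half $v^-$ and a right half $v^+$. There are only $2^L-1$ inner nodes, against $4^L$ parts. We write $z^{(i)}$ for part $i$ of $z$, $z^{(<i)}$ for the parts before it, $z_{<t}$ for the letters before position $t$, and $z_{\le v}$ for the prefix that ends where $v$ ends.

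Define a law $\mu_k(p)$ on $k$-blocks with \emph{center} $p\in\R$. Under $\mu_0(p)$ the single letter is $p$. For $k\ge1$ let
\[
z=p+\sum_{v:\ 1\le\mathrm{depth}(v)\le L}\xi_v\one_v+(w_1,\dots,w_B),\qquad w_i=\eta_i+w_i^\circ ,
\]
where $\xi_v\sim\mathcal N(0,\sigma^2)$, $\eta_i\sim\mathcal N(0,\tau^2)$ and $w_i^\circ\sim\mu_{k-1}(0)$ are all independent. Under $\mu_m(p)$ each letter has mean $p$ and variance
\begin{equation}\label{eq:var}
H\sigma^2+m\tau^2=(1/L+\kappa^2)H^2 .
\end{equation}

We use three standard facts~\cite[Chapter~4]{BLM}. Let $P,P'$ be probability laws, let $F$ take values in $[0,1]$, and let $\lambda>0$. Relative entropy is measured in nats. Then
\begin{align}
|\E_PF-\E_{P'}F|&\le\sqrt{\KL(P\|P')/2},\label{eq:pinsker}\\
\E_PF&\le\bigl(\KL(P\|P')+e^\lambda\,\E_{P'}F\bigr)/\lambda .\label{eq:dv}
\end{align}
The first is Pinsker's inequality. The second follows from $\E_P\lambda F\le\KL(P\|P')+\ln\E_{P'}e^{\lambda F}$ and $e^{\lambda F}\le1+e^\lambda F$. Third, shifting a Gaussian of variance $s^2$ by $h$ costs $h^2/(2s^2)$ in relative entropy, and hence at most $|h|/s$ in total variation.

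\subsection{Unnoticed raises}

Define vectors $\ell_0=(0)$ and $\ell_k=\sum_{v\text{ inner}}\one_{v^-}+(\ell_{k-1},\dots,\ell_{k-1})$. This is the total raise that we would like to apply to a $k$-block. At a uniformly random position, $\ell_m$ has the law $\mathrm{Bin}(H,1/2)$.

A \emph{context} for a $k$-block is a real word $u$ whose length is a multiple of $B^k$ and less than $N$. The \emph{deficit} of a $k$-block $z$ after $u$ is
\[
D_k(u,z)=\min\bigl\{\mathrm{mean}(\ell_k-a):\ a\text{ integral},\ 0\le a\le\ell_k,\ u(z+a)\equiv uz\bigr\},
\]
where the mean is over the $B^k$ positions. It lies in $[0,H]$, since $a=0$ is allowed. Let $V_k(u,p)=\E D_k(u,z)$ for $z\sim\mu_k(p)$. Our goal is to show that $V_m$ is a small fraction of $H$.

Given $u$ and $z$, the \emph{raising procedure} starts with $\pi_0=0$. For $d=0,\dots,L-1$ and each node $v$ of depth $d$, it sets $M_v=1$ if
\begin{equation}\label{eq:test}
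u\,(z+\pi_d+\one_{v^-})_{\le v}\ \equiv\ u\,(z+\pi_d)_{\le v},
\end{equation}
and $M_v=0$ otherwise. It then puts $\pi_{d+1}=\pi_d+\sum_{\mathrm{depth}(v)=d}M_v\one_{v^-}$. Its result is $\hat z=z+\pi_L$. On part $i$ the vector $\pi_L$ is a constant $h_i\in[0,L]$. For $z\sim\mu_k(p)$, let $\varphi_{k,d}(u,p)$ be the expected fraction of nodes of depth $d$ with $M_v=0$.

We now define two random steps from a context and center $(u,p)$ for a $k$-block to a context and center for a $(k-1)$-block. Draw $z\sim\mu_k(p)$ and run the raising procedure. Independently draw a uniform $i\in\{1,\dots,B\}$ and a fresh $\eta\sim\mathcal N(0,\tau^2)$. Put
\[
u'=u\,\hat z^{(<i)},\qquad p'=p+\eta+\sum_{v\,\supseteq\,\text{part }i}\xi_v .
\]
The \emph{true step} goes to $(u',p'+h_i)$. The \emph{centered step} goes to $(u',p')$.

\begin{lemma}\label{lem:rec}
For $1\le k\le m$,
\[
V_k(u,p)\le\frac12\sum_{d=0}^{L-1}\varphi_{k,d}(u,p)+\E\,V_{k-1}(u',p'+h_i)+H2^{-L/2}.
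\]
\end{lemma}

\subsection{Noticed raises give changes}

Let $t$ be a position in a $k$-block, and let $v_d$ be the node of depth $d$ that contains it. For $d<L$ define the \emph{window} $W_d$ to be $v_d^-$ if $t\in v_d^+$, and empty otherwise. The windows are disjoint and lie before $t$. Let $\Psi_t$ be the set of vectors in $\{0,\dots,L\}^{t-1}$ that vanish on the part containing $t$. For a word $y$ of length $t-1$, let $C_{k,d}(u,y)$ be the maximum, over $\psi\in\Psi_t$, of the number of changes in the chain
\begin{equation}\label{eq:sweep}
u\,(y+\psi+j\one_{W_d}),\qquad j=0,1,\dots,\Delta .
\end{equation}
The \emph{sensitivity} is $\alpha_{k,d}(u,p)=\E\,C_{k,d}(u,z_{<t})/\Delta\in[0,1]$, where $z\sim\mu_k(p)$ and $t$ is uniform and independent of $z$.

\begin{lemma}\label{lem:fail}
For every $\lambda>0$, $\ \varphi_{k,d}(u,p)\le\bigl(1+e^\lambda(2\alpha_{k,d}(u,p)+o(1))\bigr)/\lambda$.
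\end{lemma}

\subsection{One chain through all scales}

Let $p^1<\dots<p^J$ be an arithmetic progression in $[-H/4,-H/8]$ with difference $3\Delta$ and $J\ge H/(24\Delta)$. A \emph{walk} $(u_k,p_k)$, $k=m,\dots,1$, starts with the empty context $u_m$ and a uniformly random $p_m\in\{p^1,\dots,p^J\}$. The true walk makes true steps and the centered walk makes centered steps. The average sensitivity of a walk is
\[
Z=\frac1H\sum_{k=1}^m\sum_{d=0}^{L-1}\alpha_{k,d}(u_k,p_k)\ \in[0,1].
\]
Centered walks from all $J$ starting points can be coupled so that their centers move in parallel. This lets us join the short chains~\eqref{eq:sweep} into one.

\begin{lemma}\label{lem:chain}
For the centered walk, $\E Z\le24\bar A/H^2+o(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Choose $\kappa$ and $\theta$ with $576\kappa^2=24\theta=\gamma/3$, and let $\lambda=1/\theta$.

Start both kinds of step from the same pair $(u,p)$. Given $z$ and $i$, they differ only by a shift of $\eta$ by $h_i\le L$. By convexity, the relative entropy of the true step with respect to the centered step is at most $L^2/(2\tau^2)$. By the chain rule, that of the whole walk is at most $mL^2/(2\tau^2)=1/(2\kappa^2)$. So~\eqref{eq:dv} and Lemma~\ref{lem:chain} give, for every $\lambda'>0$,
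\[
\E_{\rm true}Z\le\frac{1/(2\kappa^2)+e^{\lambda'}(24c+o(1))}{\lambda'} .
\]
Choose $\lambda'$ large and then $c$ small, so that this is at most $e^{-\lambda}/4$ for all large $L$. Now iterate Lemma~\ref{lem:rec}, using $V_0=0$, and apply Lemma~\ref{lem:fail}. For large $L$,
\[
\frac{\E\,V_m(u_m,p_m)}H\le\frac{1+2e^\lambda\,\E_{\rm true}Z}{2\lambda}+m2^{-L/2}+o(1)\le\frac{3\theta}4+o(1)\le\theta .
\]

Draw $z\sim\mu_m(p_m)$, let $a$ attain its deficit, and let $t$ be a uniformly random position. By~\eqref{eq:var} and the inequalities of Chebyshev and Markov, the three events
\[
|z_t-p_m|>\frac H{24},\qquad \ell_m(t)<\frac H2-\frac H{24},\qquad \ell_m(t)-a_t>\frac H{24}
\]
have probabilities at most $576(\kappa^2+1/L)$, $144/H$ and $24\theta$. Their sum is at most $\gamma$ for large $L$. Outside these events $z_t<0$ and $z_t+a_t\ge-H/4+H/2-3H/24=H/8$.

The words $x=\rho(z)$ and $y=\rho(z+a)$ are equivalent and satisfy $x\le y$. With probability at least $1-\gamma$ we have $x_t=0$ and $y_t=Q$. Hence $\E\sum_t(y_t-x_t)\ge(1-\gamma)QN$, and some outcome proves the theorem.
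\end{proof}

\section{Randomized and relative-error extensions}

\subsection{Randomized sketches}

KLL obtain a randomized lower bound by fixing coins that work for every input~\cite[Theorem~6]{KLL}. We use the same idea, but need the coins to work only on half of the bands. This covers all $\delta\le1/3$.

\begin{theorem}\label{thm:rand}
Let $1/n\le\eps\le\eps_0$ and $0<\delta\le1/3$. In either model, the optimal worst-case space of a local sketch with error $\eps n$ is $\Theta(\frac1\eps\Lambda(\delta)^2)$ for a single quantile and $\Theta(\frac1\eps\Lambda(\eps\delta)^2)$ for all quantiles.
\end{theorem}

In particular, for $n\ge1/\eps^2$ and constant $\delta$, approximating all quantiles locally takes $\Theta(\frac1\eps\log^2\log\frac1\eps)$ space. The coins may be correlated in any way.

\subsection{Relative error}

A sketch has relative error $\eps$ if it estimates each rank $r$ to within $\eps r$. Cormode et al.~\cite{CKLTV} give a compactor sketch with a data-independent schedule, whose deterministic version stores $O(\frac1\eps\log^3\eps n)$ items. It is local. For general deterministic comparison-based sketches, \cite{CV} proves a lower bound of $\Omega(\frac1\eps\log^2\eps n)$.

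\begin{theorem}\label{thm:rel}
Let $1/n\le\eps\le1/20$. In either model, the optimal space of a deterministic local sketch with relative error $\eps$ is $\Theta(\frac1\eps\log^3\eps n)$.
\end{theorem}

\section{Conclusion}

For additive error, MRL and the compactor-only KLL sketch are together optimal among local sketches, up to constant factors. Data-independent changes to the capacities, the schedule or the coins can therefore improve only the constants in their bounds. To do better, a sketch must let its answer for $q$ depend on items that move without crossing $q$. The GK summary does this. Recent relative-error sketches~\cite{GSWY,DV} also adapt their compactors to the data. Our constants are very small, and the best constant for a local sketch remains open.

\appendix
\section{Missing Proofs}\label{app}

\subsection{Locality and space}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
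The answer depends only on the relative order of $s_1,\dots,s_n,q$. So it takes finitely many values, and we may translate $q$ to $0$. Write $F(s)$ for the answer. The streams with a given pattern form an open orthant, and locality says that $F$ is constant on each orthant. Since orthants are connected and $F$ has finite range, this is equivalent to continuity.

Now let $F$ be nonincreasing, and let $s,s'$ lie in one orthant. Multiply the positive coordinates of $s$ by a large number and divide the negative ones by it. This preserves the relative order and yields $s''\ge s'$. So $F(s)=F(s'')\le F(s')$. By symmetry $F(s)=F(s')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:space}]
Refining a chain cannot reduce its number of changes. So there is a chain $u_0<\dots<u_t$ in $\{0,1\}^t$ with $|u_i|=i$ and $A(f)$ changes. Feed the sketch $t$ distinct items, ordered so that $u_i$ marks the positions of the $i$ smallest.

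In the comparison model we use the familiar gap argument~\cite{HT,CV}. Suppose that the $i$-th smallest item is not stored at this point. Let $q$ and $q'$ lie just below and just above it. Given $y\in\{0,1\}^{n-t}$, continue the stream with a very small item for each one of $y$ and a very large item for each zero. Then $q$ and $q'$ compare identically with every item stored at the end, so $f(u_{i-1}y)=f(u_iy)$. Thus $u_{i-1}\equiv u_i$. Every change therefore has its own stored item.

In the word model, split the even numbers in $[4,U-2]$ into $t$ consecutive groups of size at least $\lfloor\sqrt U\rfloor$. This is possible since $U\ge16n^2$. Choose the $i$-th smallest item freely from the $i$-th group. Continuing with the items $1$ and $U$ realizes any suffix $y$ for all odd queries in $[3,U-1]$ at once. So the memory state determines the equivalence class of the prefix pattern of each such query. It therefore determines the values of the $A(f)$ items at which this class changes. Hence there are at least $\lfloor\sqrt U\rfloor^{A(f)}\ge U^{A(f)/3}$ memory states.

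For a monotone program, the states reached on $u_0,\dots,u_t$ form a chain in $\{0,1\}^S$. At most $S$ consecutive pairs differ, and equal states imply equivalent prefixes.
\end{proof}

\subsection{The three lemmas behind Theorem~\ref{thm:core}}

We use the following consequence of the chain rule for mutual information. Arguments of this kind are standard, for example in parallel repetition~\cite{Raz}.

\begin{lemma}\label{lem:info}
Let $Y_0,\dots,Y_r$ be independent, and let $M$ be a function of them with at most $2^b$ values. For $i\ge1$ let $P_i$ be the law of $(Y_0,\dots,Y_i,M)$. Let $P_i'$ be the law obtained by replacing $Y_i$ with an independent copy while keeping the original $M$. Then $\sum_{i=1}^r\KL(P_i\|P_i')\le b$.
\end{lemma}
\begin{proof}
We have $\KL(P_i\|P_i')=I(Y_i;Y_{<i},M)=I(Y_i;M\mid Y_{<i})$, by independence. These terms sum to at most the entropy of $M$, which is at most $b\ln2$.
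\end{proof}

Apply this with $Y_i=(\eta_i,w_i^\circ)$ for $1\le i\le B$, with $M=(M_v)_{v\text{ inner}}$, and with $Y_0$ consisting of all the $\xi_v$ and any further independent variables. The average relative entropy is at most $2^L/4^L$. By~\eqref{eq:pinsker} and concavity of the square root we obtain:
\begin{quote}
$(\ast)$ Let $F_i$ be a $[0,1]$-valued function of $(Y_0,w_1,\dots,w_i,M)$. Replacing $w_i$ by an independent copy, while keeping $M$, changes $\E F_i$ by at most $2^{-L/2}$ on average over $i$.
\end{quote}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Unnoticed replacements on consecutive intervals can be combined. Precisely, let $z=z_1\cdots z_r$, and suppose that $uz_1\cdots z_{j-1}z_j'\equiv uz_1\cdots z_j$ for each $j$. Then, by induction on $j$,
\[
uz_1'\cdots z_{j-1}'z_j'\ \equiv\ uz_1\cdots z_{j-1}z_j'\ \equiv\ uz_1\cdots z_j .
\]
Applied to the nodes of depth $d$, this gives $u(z+\pi_{d+1})\equiv u(z+\pi_d)$. Hence $u\hat z\equiv uz$. Apply it again to the parts of $\hat z$, raising part $i$ by a vector that attains its deficit after $u\hat z^{(<i)}$. The total raise lies between $0$ and $\ell_k$, so
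\[
D_k(u,z)\le\sum_{v\text{ inner}}(1-M_v)\,2^{-\mathrm{depth}(v)-1}+\frac1B\sum_{i=1}^BD_{k-1}\bigl(u\hat z^{(<i)},\hat z^{(i)}\bigr).
\]
The first sum has expectation $\frac12\sum_d\varphi_{k,d}(u,p)$. The $i$-th deficit in the second sum lies in $[0,H]$. It is a function of the $\xi_v$, of $w_1,\dots,w_i$ and of $M$, where
\[
\hat z^{(i)}=p+h_i+\eta_i+\sum_{v\,\supseteq\,\text{part }i}\xi_v+w_i^\circ .
\]
By $(\ast)$ we may replace $(\eta_i,w_i^\circ)$ with an independent copy at average cost $H2^{-L/2}$. Taking the expectation over the new $w_i^\circ$ gives $V_{k-1}(u',p'+h_i)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fail}]
\emph{Step 1: resample the left half.} Apply Lemma~\ref{lem:info} as follows. Let $Y_1,\dots,Y_{2^d}$ be the variables $\xi_{v^-}$ for the nodes $v$ of depth $d$, from left to right. Let $Y_0$ be all the other noise. Let $M$ be the $2^d-1$ outcomes at depths less than $d$, which determine $\pi_d$. The test~\eqref{eq:test} for the $j$-th node reads nothing beyond that node, so it is a function of $(Y_0,\dots,Y_j,M)$. The average relative entropy is at most $1$. By~\eqref{eq:dv},
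\[
\varphi_{k,d}(u,p)\le(1+e^\lambda\varphi')/\lambda,\qquad
\varphi'=\Pr\bigl[u(z'+\pi_d+\one_{v^-})_{\le v}\not\equiv u(z'+\pi_d)_{\le v}\bigr].
\]
Here $v$ is a uniformly random node of depth $d$, the word $z'$ is $z$ with $\xi_{v^-}$ replaced by an independent copy $\xi'$, and $\pi_d$ is still computed from $z$. It remains to show that $\varphi'\le2\alpha_{k,d}(u,p)+o(1)$.

\emph{Step 2: pass to a chain.} The variable $\xi'$ is independent of everything else, including $\pi_d$. So for $0\le j<\Delta$, adding $j\one_{v^-}$ to $z'$ changes the probability above by at most $\Delta/\sigma$. The two words being compared agree on $v^+$. If they are inequivalent, then so are their prefixes before any position $t\in v^+$.

Choose $t$ uniformly in the block and take $v=v_d$. Given $v$, the event $t\in v^+$ has probability $1/2$. Averaging over $j$ gives $\varphi'\le\Delta/\sigma+2\,\E\,\Gamma$, where $\Gamma\in[0,1]$ is $1/\Delta$ times the number of changes in the chain
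\[
u\bigl((z'+\pi_d)_{<t}+j\one_{W_d}\bigr),\qquad j=0,\dots,\Delta .
\]

\emph{Step 3: remove the raise from the current part.} Let $i$ be the part containing $t$. It is uniformly distributed. For each $t$, $\Gamma$ is a function of the $\xi_v$, of $\xi'$, of $w_1,\dots,w_i$, and of the outcomes $M_v$. By $(\ast)$, replacing $w_i$ in $z'$ with an independent copy changes $\E\,\Gamma$ by at most $2^{-L/2}$. Call the resulting word $z''$. Given $t$, it has law $\mu_k(p)$.

On part $i$ the vector $\pi_d$ is a constant in $[0,L]$. The new $\eta_i$ is independent of all the other variables, so setting this constant to zero changes the expectation by at most $L/\tau$. What remains of $(\pi_d)_{<t}$ belongs to $\Psi_t$, and the number of changes is now at most $C_{k,d}(u,z''_{<t})$. Therefore
\[
\varphi'\le\Delta/\sigma+2\bigl(\alpha_{k,d}(u,p)+2^{-L/2}+L/\tau\bigr)=2\alpha_{k,d}(u,p)+o(1).\qedhere
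\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
\emph{Step 1: couple the walks.} Draw $X\sim\mu_m(0)$ and, independently, a uniform position $t\in\{1,\dots,N\}$. Let $i_k$ be the index of the part containing $t$ within the $k$-block containing $t$. The indices $i_m,\dots,i_1$ are independent and uniform. Put $X_m=X$ and $c_m=0$. In terms of the noise variables of $X_k$, put
\[
X_{k-1}=w_{i_k}^\circ,\qquad c_{k-1}=c_k+\eta_{i_k}+\sum_{v\,\supseteq\,\text{part }i_k}\xi_v .
\]
The $k$-block of $X$ containing $t$ is then $X_k+c_k$. Call its first $i_k-1$ parts \emph{segment $k$}. Segments $m,\dots,1$ partition the positions before $t$, in that order. For a word on some of these positions, its \emph{offset} is its difference from $X$.

For $r=1,\dots,J$ let $p_k^r=p^r+c_k$, and let $u_m^r$ be empty. Let $\tilde X_k$ be $X_k$ with $w_{i_k}$ replaced by an independent copy. Run the raising procedure on $\tilde X_k+p_k^r$ after $u_k^r$. Let $u_{k-1}^r$ be $u_k^r$ followed by the first $i_k-1$ parts of the result.

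The block $\tilde X_k$ has law $\mu_k(0)$ and shares its variables $\xi_v$ with $X_k$. Moreover, the noise of $\tilde X_k$, the index $i_k$, the variable $\eta_{i_k}$ and the noise of $X_{k-1}$ are mutually independent. Downward induction on $k$ now gives two facts for each $r$.
\begin{enumerate}
\item[(i)] The sequence $(u_k^r,p_k^r)$ is a centered walk started at $p^r$.
\item[(ii)] The noise of $X_k$ and the indices $i_k,\dots,i_1$ are independent of $(u_j^r,p_j^r)_{j\ge k}$.
\end{enumerate}
Also, $u_k^r$ occupies segments $m,\dots,k+1$. Its offset lies in $[p^r,p^r+L]$, because $\tilde X_j$ and $X_j$ agree on segment $j$.

\emph{Step 2: build the chain.} We construct a chain of words of length $t-1$ in rounds $r=1,\dots,J$. Round $r$ begins at the word with constant offset $p^r-2\Delta$ and treats $k=m,\dots,1$ in turn. When it reaches $k$, the current word is $u_k^r$ followed by the word with offset $p^r-2\Delta$ on segments $k,\dots,1$.

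Let $W_0,\dots,W_{L-1}$ be the windows of $t$ in its $k$-block. They lie in segment $k$. For $0\le d\le L$, let $y_{k,d}^r$ be the word on segments $k,\dots,1$ whose offset is
\[
p^r-2\Delta+dL\,\one_{\text{segment }k}+\Delta\sum_{e<d}\one_{W_e}.
\]
The current word is $u_k^ry_{k,0}^r$. For $d=0,\dots,L-1$, append the chain~\eqref{eq:sweep} that attains $C_{k,d}(u_k^r,y_{k,d}^r)$. Its vector $\psi$ is supported on segment $k$ and has entries in $[0,L]$. So this short chain lies between $u_k^ry_{k,d}^r$ and $u_k^ry_{k,d+1}^r$.

The windows are disjoint and $L^2=\Delta$, so the offset of $y_{k,L}^r$ is at most $p^r$. We can therefore raise segment $k$ to its value in $u_{k-1}^r$ and continue with $k-1$. The round ends at $u_0^r$, whose offset is at most $p^r+L\le p^{r+1}-2\Delta$. So the next round can follow, and the whole sequence is a chain. Hence
\begin{equation}\label{eq:total}
\sum_{r=1}^J\sum_{k=1}^m\sum_{d=0}^{L-1}C_{k,d}(u_k^r,y_{k,d}^r)\le A_{t-1}.
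\end{equation}

\emph{Step 3: compare with the sensitivity.} Condition on $(u_k^r,p_k^r)$. By (ii), the word with constant offset $p^r$ on segments $k,\dots,1$ is the prefix of a $\mu_k(p_k^r)$ block before an independent uniform position. The word $y_{k,d}^r$ differs from it by a vector with entries in $[-2\Delta,0]$ that is determined by this position.

That vector is constant on each window, on the parts of $v_L$ before part $i_k$, and on part $i_k$. These sets partition the prefix. So the vector can be produced by shifting at most $L+2$ Gaussian variables by at most $2\Delta$ each: the $\xi_{W_e}$ for nonempty windows, $\xi_{v_L}$, and $\eta_{i_k}$. The total variation cost is at most $2(L+2)\Delta/\sigma=o(1)$. Thus
\[
\E\,C_{k,d}(u_k^r,y_{k,d}^r)\ge\Delta\bigl(\E\,\alpha_{k,d}(u_k^r,p_k^r)-o(1)\bigr).
\]
Taking expectations in~\eqref{eq:total} and using (i) gives $JH\Delta\,(\E Z-o(1))\le\bar A$. Since $J\Delta\ge H/24$, the lemma follows.
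\end{proof}

\subsection{The extensions}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
For the upper bounds, take the smaller of MRL and the sketch of~\cite[Theorem~4]{KLL}. The latter solves the single quantile problem in space $O(\frac1\eps\log^2\log\frac1\delta)$. (See~\cite[Appendix~A]{ILLKB} for a correction to the constants in the KLL analysis.) It consists of compactors and a sampler that ignores item values, so it is local. Its estimates are nondecreasing in $q$, so a union bound over $O(1/\eps)$ queries gives all quantiles.

For the lower bounds, take $\gamma$, $K$ and the standard bands from the proof of Theorem~\ref{thm:det}. Let $T=1/(2\delta)$ for a single quantile and $T=K/(4\delta)$ for all quantiles. Let $H$ be the largest admissible value with
\[
8^H\le\min\{\gamma\eps n,\ \log_2T\},
\]
and assume for now that one exists. Then $H=\Omega(\Lambda(\delta))$ or $H=\Omega(\Lambda(\eps\delta))$, respectively. Each band has $(Q+1)^N\le2^{8^H}\le T$ members.

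For fixed coins, call a band \emph{good} if $f$ has error at most $\eps n$ on all its members. By~\eqref{eq:std}, $f$ separates every good band. By Lemmas~\ref{lem:band} and~\ref{lem:space}, it suffices to find coins with at least $K/2$ good bands.

For a single quantile, each band is bad with probability at most $T\delta=1/2$. So such coins exist.

For all quantiles, suppose that every setting of the coins has more than $K/2$ bad bands. Choose a uniformly random member of each band, independently. These $K$ patterns form a chain, so they are the patterns of $K$ queries on one stream. For any fixed coins, all $K$ answers are correct with probability at most
\[
(1-1/T)^{K/2}\le e^{-2\delta}<1-\delta .
\]
Averaging over the coins contradicts the guarantee of the sketch.

If no admissible $H$ exists, the relevant $\Lambda$ is bounded and we need only $S=\Omega(1/\eps)$. Take the chain with weights $0,w,2w,\dots$ from the proof of Theorem~\ref{thm:det}. Each consecutive pair is answered correctly with probability at least $1-2\delta\ge1/3$, and then it is a change. So $\E A(f)\ge1/(18\eps)$.
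\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rel}]
The upper bound is from~\cite{CKLTV}. Relative error $\eps$ implies additive error $\eps n$, so Theorem~\ref{thm:det} gives the lower bound when $\eps n$ is bounded.

Otherwise take $\gamma=1/2$. Let $H$ be the largest admissible value with $8^H\le\sqrt{\eps n}$, let $I=\lfloor\frac12\log_2\eps n\rfloor$, and let $K=\lfloor1/(10\eps)\rfloor$. Put $g=KQ2^I$, so that $Ng\le n$. Consider the $KI$ bands
\[
(a,b)=(j2^iQ,\ 2^i),\qquad 0\le i<I,\quad K\le j<2K .
\]
Their intervals are disjoint. A member of such a band has weight at most $2KbQN$. So two members with the same answer differ in weight by at most $4\eps KbQN<bQN/2$. Thus $f$ separates every band, and Lemma~\ref{lem:band} gives $A(f)\ge cKIH^2=\Omega(\frac1\eps\log^3\eps n)$. Lemma~\ref{lem:space} completes the proof.
\end{proof}

\end{document}
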